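# Clocked ASP(𝒜𝒞): Algebraic Constraints in Place of Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

In Answer Set Programming with Algebraic Constraints (ASP(𝒜𝒞)), the same object can be an argument of a predicate and a value in a calculation. We use this to replace arbitrary choices, which deterministic query languages cannot make on unordered data. Reading the constants of a database as indeterminates over the prime fields, with the characteristic selectable at runtime, we introduce *clocked programs*. They form a syntactic fragment with a unique finite answer set of polynomially many atoms. Their Boolean queries are invariant under isomorphism and decidable in polynomial time with an oracle for polynomial identity testing, hence in BPP. Clocked programs subsume both Choiceless Polynomial Time with counting and rank logic. On structures with linearly ordered colour classes of bounded size they compute a canonical form, whatever the symmetry groups of the classes, and thus express every polynomial-time query. By eliminating the indeterminates from this construction, we prove unconditionally that rank logic captures polynomial time on each such class of structures.

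## 1 Introduction

Answer Set Programming (ASP) has acquired many constructs for quantitative reasoning. Eiter and Kiesel (2020) unified a number of them in ASP(𝒜𝒞), whose rules evaluate sums of products over semirings and may introduce the results as new objects. Reasoning in the full language is undecidable, and they call for a study of fragments with finite groundings. The basic question about such a fragment is what it can still compute. Can deterministic programs with small answer sets express the tractable queries?

If the constants are linearly ordered, recursion and negation suffice (Vardi 1982; Immerman 1986). Without an order, this is the problem of Chandra and Harel (1982). The obstacle is choice: an algorithm picks a pivot or a representative, whereas a deterministic program must treat symmetric constants alike. Recursion with counting already fails on graphs whose vertices are partitioned into linearly ordered *colour classes* of size at most four (Cai et al. 1992).

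Structures with bounded colour classes have since been a standard test for stronger languages, notably *Choiceless Polynomial Time* (CPT) (Blass et al. 1999) and *rank logic* (Dawar et al. 2009). Group-theoretic algorithms canonise these structures in polynomial time (Furst et al. 1980; Babai and Luks 1983), but they rely on choice. Canonisation in CPT is known under restrictions on the symmetry groups of the classes (Abu Zaid et al. 2014; Lichter and Schweitzer 2021). To our knowledge, neither logic was known to capture polynomial time for arbitrary bounds on the class size.

Our starting point is that ASP(𝒜𝒞) has *non-disjoint sorts*, so that constants may themselves be semiring values. Suppose that we must choose between symmetric constants $u$ and $v$ during a calculation modulo 2. We cannot average over both, since $1/2$ does not exist. If $u$ and $v$ are indeterminates, however, the weights

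$$\frac{u}{u+v}\qquad\text{and}\qquad\frac{v}{u+v}$$

sum to one and respect the symmetry. We develop this observation into the following contributions:

- We introduce *clocked programs*, which calculate with rational functions in the constants. They have a decidable syntax and a unique finite answer set of polynomially many atoms, and their queries are isomorphism invariant (Section 3).
- With the characteristic selectable at runtime, they express every query of CPT with counting, of rank logic, and of polynomially bounded iterations of rank-logic interpretations (Section 4).
- As our main result, they canonise structures with ordered colour classes of any fixed size, with no assumption on the groups involved. From the construction we derive that rank logic captures polynomial time on these structures (Section 5).
- Their data complexity is in $\mathrm{P}^{\mathrm{ACIT}}\subseteq\mathrm{BPP}$, where ACIT is arithmetic circuit identity testing. On structures with ordered colour classes of bounded size they capture $\mathrm{P}^{\mathrm{ACIT}}$ exactly (Section 6).

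## 2 Preliminaries

We recall the part of ASP(𝒜𝒞) that we need (Eiter and Kiesel 2020).

A *weighted formula* over a semiring $\mathcal R$ is built from $0$, $1$, variables and atoms using $+$ and $*$. Over a field we may also use $-$ and $(\cdot)^{-1}$, where $0^{-1}=0$. An atom has value 1 if it holds and 0 otherwise. An *algebraic constraint* $Y\sim_{\mathcal R}\alpha$ compares a variable or value $Y$ with a weighted formula. Our rules have an atom as head, and their bodies consist of possibly negated atoms and constraints.

A variable that occurs only inside weighted formulas is *local* and is summed over. The others are *global* and are universally quantified. A variable that is used as a value ranges over the intersection of the semirings in which it is so used. We adopt a special case of Eiter and Kiesel's safety condition.

**Definition 1 (Safety).** A rule is *safe* if

1. every weighted formula with local variables is a product in which each of them occurs in a factor that is an atom;
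2. every global variable $Y$ occurs in a positive body atom, or it is the left side of a positive body constraint $Y=_{\mathcal R}\alpha$ and occurs in no weighted formula.

Rules are interpreted in Here-and-There (HT) Logic over pairs $\mathcal I^H\subseteq\mathcal I^T$ of sets of ground atoms. A constraint holds at $H$ if it is true in both sets. Whatever holds at $H$ also holds at $T$ (*persistence*). An *equilibrium model*, or answer set, is a set $\mathcal I$ such that $(\mathcal I,\mathcal I)$ satisfies the program and no $(\mathcal J,\mathcal I)$ with $\mathcal J\subsetneq\mathcal I$ does. We consider only finite interpretations, for which all sums in safe rules are defined.

Input structures are finite, relational and non-empty. A *query* is a class of structures over a fixed vocabulary that is closed under isomorphism. A language *captures* a complexity class on a class of structures if it defines there exactly the queries of that complexity.

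*Rank logic*, FPR, is inflationary fixed-point logic with counting, extended by an operator for the rank of a definable matrix over $\mathbb F_p$. Rows and columns are indexed by tuples of elements and polynomially bounded numbers. We use the stronger version, in which $p$ is given by a numeric term (Grädel and Pakusa 2019). Its queries are in PTIME.

An *interpretation* defines a new structure whose elements are the classes of a definable equivalence relation on a definable set of tuples. An *interpretation program* applies one interpretation to the input, iterates a second one until a halting sentence holds, and then evaluates an output sentence. It comes with a polynomial that bounds the number of steps and the size of the structures. With first-order formulas and the equicardinality quantifier, these programs define exactly the queries of CPT with counting (Grädel et al. 2015). We write PIL+R for the variant with FPR formulas, which contains both CPT with counting and FPR.

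Finally, we use the following facts about finite groups.

- **(G1)** If $P$ is a $p$-group and $I$ is the ideal of $\mathbb F_p[P]$ spanned by all $g-1$, then $I^{|P|}=0$.
- **(G2)** A solvable group with Sylow $p$-subgroup $P$ equals $PH$ for a subgroup $H$ of order prime to $p$ (Hall's theorem).
- **(G3)** Groups of odd order are solvable (Feit and Thompson 1963).
- **(G4)** Consider a descending chain of permutation groups of polynomial length, with polynomially bounded successive indices and polynomial-time membership tests. From generators of the first group, generators of all the groups can be computed in polynomial time (Furst et al. 1980).

## 3 Clocked ASP(𝒜𝒞)

Let $\mathcal C$ be an infinite set of constants. We calculate in the fields of rational functions

$$\mathbb K_0=\mathbb Q(\mathcal C)\qquad\text{and}\qquad\mathbb K_p=\mathbb F_p(\mathcal C)\quad\text{for primes }p,$$

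chosen such that any two of them intersect exactly in $\mathcal C$. The elements of a further, disjoint copy of $\mathbb N$ are called *numerals*.

**Example 1 (Weights).** If `same` is an equivalence relation on the constants, then

$$\begin{aligned}
\texttt{tot}(X,S)&\leftarrow \texttt{dom}(X),\ S=_{\mathbb K_2}\texttt{same}(X,V)*V\\
\texttt{weight}(X,Y)&\leftarrow \texttt{tot}(X,S),\ Y=_{\mathbb K_2}X*S^{-1}
\end{aligned}$$

assign weights that sum to one on every class, including the classes of even size.

An input structure has a universe $U\subseteq\mathcal C$. It is given by its facts together with $\texttt{dom}(u)$ for $u\in U$. For an exponent $e\geq1$ and $N=(|U|+1)^e$, we add the *clock facts* $\texttt{max}(N)$, $\texttt{next}(i,i+1)$ for $0\leq i<N$, and $\texttt{char}(p)$ for $p=0$ and all primes $p\leq N$. Input and clock predicates are *extensional*, and all others are *intensional*.

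**Definition 2 (Clocked Programs).** A *clocked program* consists of an exponent $e$ and finitely many safe rules of the form

$$q(T',\vec X)\leftarrow \texttt{next}(T,T'),\ \texttt{max}(M),\ M\geq_{\mathbb N}q_1(T,\vec Z_1),\ \dots,\ M\geq_{\mathbb N}q_s(T,\vec Z_s),\ B.$$

Here $q_1,\dots,q_s$ are all the intensional predicates, $q$ is one of them, and the $\vec Z_i$ are fresh local variables. We require that

1. every intensional atom in $B$, including those in constraints, has first argument $T$;
2. every constraint in $B$ uses $=$ or $\neq$, and is over a fixed $\mathbb K_p$ or over $\mathbb K_P$ for a variable $P$ with $\texttt{char}(P)$ in $B$;
3. no constants other than 0 and 1 occur.

The first argument of an intensional atom is its *stamp*. The constraints over $\mathbb N$ stop the computation when a predicate has more than $N$ atoms with the same stamp. The subscript $\mathbb K_P$ is our only addition to the syntax of ASP(𝒜𝒞). On each input, a rule that uses it abbreviates finitely many ordinary rules.

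**Proposition 3 (Unique Model).** *On every input, a clocked program has exactly one finite equilibrium model, and this model has polynomially many atoms. Its atoms whose arguments are all numerals depend only on the isomorphism type of the input.*

*Proof.* Let $\mathcal I_0$ be the set of facts. For $t<N$, let $\mathcal I_{t+1}$ consist of the heads of the ground instances with $T=t$ whose bodies are true in $\mathcal I_0\cup\mathcal I_t$. If any instance fires, then every intensional predicate has at most $N$ atoms with stamp $t$. By safety, the positive body atoms determine all global variables. Hence $\mathcal I=\bigcup_t\mathcal I_t$ has polynomially many atoms.

A body with $T=t$ depends only on extensional atoms and atoms with stamp $t$, so $\mathcal I$ is a model. If $(\mathcal J,\mathcal I)$ is an HT-model and $\mathcal J\supseteq\mathcal I_0\cup\mathcal I_t$, then these bodies have the same value in both worlds, and $\mathcal J\supseteq\mathcal I_{t+1}$. By induction $\mathcal J=\mathcal I$, so $\mathcal I$ is an equilibrium model.

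Let $\mathcal J\neq\mathcal I$ be a finite model. Arrange the atoms in layers: the extensional ones, then those with a stamp outside $\{1,\dots,N\}$, and then those with stamps $1,\dots,N$ in turn. In the first layer where the models differ, $\mathcal J$ contains all atoms of $\mathcal I$. Delete its other atoms in this layer to obtain $\mathcal J'$. A body that holds at $H$ in $(\mathcal J',\mathcal J)$ is true in $\mathcal J$ by persistence. Its head is thus in $\mathcal J$, and it is in $\mathcal I$ if it belongs to that layer. So $(\mathcal J',\mathcal J)$ is an HT-model, and $\mathcal J$ is not an equilibrium model.

Finally, an isomorphism between inputs extends to a permutation of $\mathcal C$, and from there to automorphisms of all $\mathbb K_p$. These commute with the construction of $\mathcal I$ and leave the numerals fixed. ∎

The program *defines* the class of inputs for which this model contains $\texttt{accept}(N)$. By Proposition 3, this class is a query.

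## 4 Constructs in Clocked Programs and in Other Formalisms

We describe programs as *procedures*. A procedure maintains finitely many *tables*, which are relations of fixed arity over numerals and field elements. It is built from assignments by sequencing, conditionals and loops, with emptiness tests as conditions. An assignment replaces a table by the result of applying, once, finitely many safe rules that obey items 2 and 3 of Definition 2. A procedure is *polynomial* if its number of steps, the sizes of its tables and the numerals it uses are bounded by a polynomial in $|U|$.

**Lemma 4 (Procedures).** *Every polynomial procedure is implemented by a clocked program.*

*Proof.* Give each table a stamp, and introduce one control predicate for each line of the procedure. The first line is activated in the step from stamp 0. The rules of an assignment are guarded by its control atom. Further rules copy the other tables and pass on the control. After termination all tables are copied. Choose $e$ such that $N$ exceeds all the bounds. ∎

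**Ordered Computation.** Assignments include the operations of relational algebra. With loops, procedures can therefore evaluate inflationary fixed points and simulate polynomial-time Turing machines on data coded by numerals.

**Counting.** By repeatedly adding 1, a procedure tabulates the images of the numerals in each $\mathbb K_p$. It counts the tuples of a table by summing ones in $\mathbb K_0$ and looking up the result. In the same way it finds the initial segment of numerals below any fixed polynomial in $|U|$.

**Linear Algebra.** Constants in the role of values turn unordered index sets into ordered ones.

**Example 2 (Rank).** Let `a` be a binary relation, viewed as a $U\times U$ matrix $A$ over $\mathbb F_2$. Let `idx` hold for the numerals below $|U|$, and let $\texttt{pow}(u,i,u^i)$ list the powers of the constants in $\mathbb K_2$. The rule

$$\texttt{b}(I,J,Y)\leftarrow\texttt{idx}(I),\texttt{idx}(J),\ Y=_{\mathbb K_2}\texttt{a}(X_1,X_2)*\texttt{pow}(X_1,I,V_1)*\texttt{pow}(X_2,J,V_2)*V_1*V_2$$

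computes $WAW^{\mathsf T}$, where $W=(u^i)_{i,u}$ is an invertible Vandermonde matrix. The result has the rank of $A$. It is indexed by numerals, so Gaussian elimination can always take the first available pivot.

**New Objects.** Value invention provides names for definable sets of tuples, as the next proof shows.

**Theorem 5 (Subsumption).** *Every query of PIL+R is defined by a clocked program. In particular, this holds for every query of CPT with counting and of FPR.*

*Proof.* We store each structure of the run in tables. With its universe $V$ we store injective *labels* $\lambda_p:V\to\mathbb K_p$, for $p=0$ and for all primes up to a polynomial bound on the numeric terms of the run. For the input we take $\lambda_p(u)=u$. Empty universes need no labels, so let $m=|V|\geq1$. The matrix $W_p=(\lambda_p(v)^i)_{0\leq i<m,\,v\in V}$ is invertible, and so are its tensor powers.

We first evaluate FPR formulas, by induction on their structure. Only the rank operator remains to be treated. As in Example 2, apply $W_p$ to every coordinate of the row and column indices that ranges over $V$, and leave the numeric coordinates unchanged. Each new entry is a single sum of products. The rank is preserved, both by passing from $\mathbb F_p$ to $\mathbb K_p$ and by these invertible transformations. We then run Gaussian elimination. Free variables become additional arguments of all tables, so that their values are handled simultaneously.

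Next, let an interpretation define equivalence classes $C\subseteq V^k$. For each $p$, put

$$h_C(s)=\sum_{\vec v\in C}\ \sum_{0\leq i_1,\dots,i_k<m}\lambda_p(v_1)^{i_1}\cdots\lambda_p(v_k)^{i_k}\ s^{\,i_1+i_2m+\dots+i_km^{k-1}}.$$

The coefficient vector of $h_C$ is the image of the indicator vector of $C$ under $W_p^{\otimes k}$. Distinct classes therefore have distinct polynomials, of degree below $m^k$. So $C\mapsto h_C(s)$ is injective for all but at most $m^{3k}$ values of $s$.

The element $\tau=\sum_{u\in U}u$ of $\mathbb K_p$ is transcendental over the prime field, so its powers are distinct. We try $s=\tau^0,\dots,\tau^{m^{3k}}$ in turn. For each $s$, we compute at every tuple the value $h_C(s)$ of its class, and we check whether inequivalent tuples receive different values. The first successful $s$ yields the new labels in $\mathbb K_p$. We use the label in $\mathbb K_0$ as the name of $C$, and transfer the relations and the other labels to these names by joins.

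We abort if the bound of the interpretation program is exceeded. The procedure is thus polynomial, and Lemma 4 applies. ∎

Since CPT defines a query outside FPR (Lichter 2023), clocked programs are strictly more expressive than rank logic.

## 5 Canonisation

**Definition 6 (Bounded Colour Classes).** A structure is *$c$-bounded* if a designated binary relation is a total preorder whose equivalence classes, the *colour classes*, have at most $c$ elements.

**Theorem 7 (Canonisation).** *For every vocabulary and every $c\geq2$, there is a clocked program that computes, for each $c$-bounded structure, an isomorphic copy on the numerals. The copy depends only on the isomorphism type. The program uses only $\mathbb K_0$ and the fields $\mathbb K_p$ with $p\leq c$.*

The program follows a greedy canonisation algorithm. Where that algorithm would choose an ordering of the input, the program takes a weighted sum over exponentially many orderings. Such a sum is feasible if the summand has low degree in the following sense.

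### Low Degree

We write $x_S$ and $Z_S$ for the projections of a tuple $x$ and a set of tuples $Z$ to the coordinates in $S$. The bracket $[\,\cdot\,]$ denotes the 0/1 value of a condition.

**Definition 8 (Degree).** Let $X$ be a subset of a product of finite sets. A function $X\to\mathbb F_p$ has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ coordinates. A map $\sigma$ from $X$ to another product has degree at most $d$ over $\mathbb F_p$ if all functions $x\mapsto[\sigma(x)_i=a]$ do.

Equivalently, such a function is a polynomial of degree at most $d$ in the indicators $[x_i=a]$. Degree bounds add under products and multiply under composition.

We need two lemmas, which are proved in Appendix A. In both, the degree is independent of the number of coordinates. The first says that within an orbit of a $p$-group, the way back to a base point can be found in low degree.

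**Lemma 9 (Repair).** *For every $b$ there is $d_1$ with the following property. Let a finite $p$-group $P$ act from the right on sets $X_1,\dots,X_m$ of size at most $b$, and let $x^0\in\prod_lX_l$. Let $\pi_1,\dots,\pi_n$ be homomorphisms from $P$ onto groups of order at most $b$. Then there is a map $\sigma:x^0P\to P$ such that $x\,\sigma(x)=x^0$ for all $x$, and $x\mapsto(\pi_i(\sigma(x)))_i$ has degree at most $d_1$ over $\mathbb F_p$.*

*For fixed $b$, the corresponding polynomials are computable in polynomial time if $P$ is given as a permutation group by generators, together with their actions and images.*

The second lemma holds for arbitrary finite groups.

**Lemma 10 (Separation).** *For every $b$ there is $d_0$ with the following property. Let $G$ be a finite product of groups of order at most $b$, let $\Gamma\leq G$, and let $g\in G\setminus\Gamma$. Then there are a prime $p$ dividing $|G|$ and a function $f:G\to\mathbb F_p$ of degree at most $d_0$ that is 0 on $\Gamma$ and 1 on $g\Gamma$.*

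### The Program

*Proof of Theorem 7.* Let $C_1,\dots,C_n$ be the colour classes in their order. Let $O_i$ be the set of *orderings* of $C_i$, that is, of bijections $\{1,\dots,|C_i|\}\to C_i$. The group $G_i=\mathrm{Sym}(|C_i|)$ acts freely and transitively on $O_i$ from the right. Put $O=\prod_iO_i$ and $G=\prod_iG_i$. Elements of $G$ can be coded by numerals, whereas a program cannot in general single out an element of $O$.

**Step 1: patterns.** Let $r$ be the maximal arity, and list the non-empty sets of at most $r$ indices as $E_1,\dots,E_m$. For $y\in O$, the *pattern* $\mathrm{pat}_l(y)$ is the structure on $\{(i,a)\mid i\in E_l,\ 1\leq a\leq|C_i|\}$ obtained by pulling back the input along $(i,a)\mapsto y_i(a)$. It depends only on $y_{E_l}$. The group $G$ acts by pull-back on the set $X_l$ of all structures on this universe, and

$$\mathrm{pat}_l(yg)=\mathrm{pat}_l(y)\,g.$$

Let $Z^0=O$. For $j=1,\dots,m$, let $x^0_j$ be the lexicographically least value of $\mathrm{pat}_j$ on $Z^{j-1}$, and let $Z^j$ be the set of those elements of $Z^{j-1}$ that attain it. The patterns $x^0_1,\dots,x^0_m$ together describe the desired copy. Each $Z^j$ is a single orbit of

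$$\Gamma^j=\{g\in G\mid x^0_l\,g=x^0_l\text{ for all }l\leq j\}.$$

Successive indices in this chain are bounded. By (G4), generators of $\Gamma^j$ can be computed from $x^0_1,\dots,x^0_j$ on the numerals.

Let $b$ bound $c!$ and all $|X_l|$. Take $d_1,d_0\geq1$ from Lemmas 9 and 10, and put

$$k=d_0\,(1+r\,d_1).$$

After round $j$, the procedure holds $x^0_1,\dots,x^0_j$ and the projections $Z^j_S$ for all $|S|\leq k$. These form tables of fixed arity, and initially $Z^0_S=O_S$.

For round $j$, write $Z=Z^{j-1}$ and $\Gamma=\Gamma^{j-1}$. It suffices to compute the projections of $Z$ to sets of at most $k+r$ indices. Indeed, $Z_{E_j}$ then yields $x^0_j$, and $Z_{S\cup E_j}$ yields $Z^j_S$.

**Step 2: weights.** We carry out Steps 2 and 3 for each prime $p\leq c$. Compute a Sylow $p$-subgroup $P$ of $\Gamma$. To do so, go through the coordinates and replace the current group by the preimage of a Sylow $p$-subgroup of its $i$-th projection. Each index is bounded and prime to $p$, and the final group is a $p$-group, so (G4) applies.

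Let $P_i\leq G_i$ be the projections of $P$, and put

$$\hat P=\prod_iP_i,\qquad Y=Z\hat P,\qquad \bar Z=\{(z_iP_i)_i\mid z\in Z\}.$$

Thus $y\in Y$ iff $(y_iP_i)_i\in\bar Z$. We have $|\bar Z|=[\Gamma:\Gamma\cap\hat P]$, which is prime to $p$ because $P\leq\Gamma\cap\hat P$.

For $z\in Z$, the group $z\Gamma z^{-1}\leq\prod_i\mathrm{Sym}(C_i)$ acts on $\bar Z$ from the left, coordinatewise and transitively. Hence all fibres of a projection $\bar Z\to\bar Z_S$ have the same size. In particular, $|\bar Z_S|$ is prime to $p$.

So we can average over $\bar Z$ in characteristic $p$. The cosets $y_iP_i$ have $p$-power size, and for them we use the constants. For $y_i\in O_i$, put

$$\mathrm{mon}(y_i)=\prod_{a=1}^{|C_i|}y_i(a)^a,\qquad w(y_i)=\frac{\mathrm{mon}(y_i)}{\sum_{h\in P_i}\mathrm{mon}(y_ih)}\in\mathbb K_p .$$

The denominator is a non-empty sum of distinct monomials, so it is non-zero. By construction,

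$$\sum_{h\in P_i}w(y_ih)=1.\tag{1}$$

Give each $y\in Y$ the weight $\mu(y)=|\bar Z|^{-1}\prod_iw(y_i)$. By (1) these weights sum to one. By (1) and the equal fibre sizes, every $u\in O_S$ satisfies

$$\sum_{y\in Y,\ y_S=u}\mu(y)\;=\;[u\in Z_S\hat P_S]\cdot|\bar Z_S|^{-1}\prod_{i\in S}w(u_i).\tag{2}$$

For $|S|\leq k$, the right side can be computed from the stored projections.

**Step 3: repair.** Let $\iota(y)=(\mathrm{pat}_l(y))_{l<j}$ and $x^0=(x^0_l)_{l<j}$. Then $Z=\iota^{-1}(x^0)$, and $\iota(y)\in x^0\hat P$ for $y\in Y$. Apply Lemma 9 to $\hat P$, with the coordinate projections as the $\pi_i$, and put

$$\rho(y)=y\,\sigma(\iota(y)).$$

Since $\iota(\rho(y))=\iota(y)\,\sigma(\iota(y))=x^0$, the map $\rho$ sends $Y$ into $Z$. For $v\in O_i$ we have

$$[\rho(y)_i=v]=\sum_{h\in P_i}[y_ih=v]\cdot[\sigma(\iota(y))_i=h].\tag{3}$$

Each pattern depends on at most $r$ coordinates, so $\rho$ has degree at most $1+rd_1$.

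**Step 4: the test.** Let $|S|\leq k+r$ and $t\in O_S$. For $g\in G_S\setminus\Gamma_S$, take $p$ and $f$ from Lemma 10, applied to $\Gamma_S$ and $g$. With $Y,\mu,\rho$ as constructed for this prime, put

$$\Phi(t,g)=\sum_{y\in Y}\mu(y)\,f\big(t^{-1}\rho(y)_S\big).$$

Here $t^{-1}z\in G_S$ is formed coordinatewise. We claim that

$$t\in Z_S\iff\Phi(t,g)=0\ \text{ for all }g\in G_S\setminus\Gamma_S.\tag{4}$$

The set $Z_S$ is an orbit of $\Gamma_S$, and it contains every $\rho(y)_S$. If $t\in Z_S$, then all arguments of $f$ lie in $\Gamma_S$, so $\Phi(t,g)=0$ for every $g$. Otherwise $Z_S=tg\Gamma_S$ for some $g\notin\Gamma_S$. For this $g$ all arguments of $f$ lie in $g\Gamma_S$, so $\Phi(t,g)=\sum_y\mu(y)=1$. This proves (4).

**Step 5: evaluation.** As $|S|$ is bounded, $p$ and $f$ can be found by exhaustive search on the numerals. The polynomials of Lemma 9 are computed there too. Substitute them and (3) into $f$, and multiply out. On $Y$, this expresses $f(t^{-1}\rho(y)_S)$ as a sum of polynomially many terms.

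Each term is a coefficient in $\mathbb F_p$ times boundedly many indicators of the forms $[y_ih=t_ia]$ and $[\mathrm{pat}_l(y)=\xi]$, where $a,h\in G_i$ and $\xi\in X_l$. The list of terms is coded by numerals, with $t$ as a parameter. Each term involves a set $S'$ of at most $d_0(1+rd_1)=k$ coordinates of $y$. This is where it matters that $d_0$ does not depend on $|S|$.

The contribution of a term to $\Phi(t,g)$ is its coefficient times the sum of (2) over those $u\in O_{S'}$ that satisfy its conditions. These conditions are first-order definable from the tables. Hence all $\Phi(t,g)$ are computed by sums and products over tables of fixed arity, and (4) gives the required projections.

There are polynomially many rounds, so Lemma 4 completes the proof. ∎

### Eliminating the Indeterminates

The argument uses the weights only through (1). We can therefore treat them as unknowns and replace the zero tests by linear algebra.

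**Theorem 11 (Rank Logic).** *For every vocabulary and every $c\geq2$, FPR captures PTIME on $c$-bounded structures. Rank operators for the primes $p\leq c$ suffice.*

*Proof.* Replace each weight $w(v)$, for $v\in\bigcup_iO_i$, by a variable $W_v$. Step 5 then produces a polynomial $\Phi_{t,g}(W)$ over $\mathbb F_p$ of degree at most $k$. Let $A$ be the affine space over $\mathbb K_p$ on which all forms

$$\ell_v=\sum_{h\in P_i}W_{vh}-1\qquad(v\in O_i)$$

vanish. Distinct forms have disjoint sets of variables, so $A$ is non-empty. Steps 2 to 4 are valid for every point of $A$. Thus $t\in Z_S$ iff every $\Phi_{t,g}$ vanishes on its space $A$.

We claim that $\Phi_{t,g}$ vanishes on $A$ iff it is an $\mathbb F_p$-linear combination of products of a form $\ell_v$ with a monomial of degree below $k$. Sufficiency is clear. For necessity, select one variable $W_v$ from each distinct form and substitute $W_v-\ell_v$ for it. By telescoping each monomial, this changes $\Phi_{t,g}$ by a combination of the stated kind. The result contains only unselected variables, which are free coordinates on $A$. It vanishes everywhere over the infinite field $\mathbb K_p$, so it is the zero polynomial.

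Hence (4) reduces to the solvability of linear systems over $\mathbb F_p$. Their equations are indexed by monomials and their unknowns by the above products. Both are represented by tuples of elements of bounded length. Multiple representations merely repeat rows or columns. The coefficients are definable with counting from the list of terms and the stored projections, and solvability is an equality of two ranks.

All other parts of a round are first-order operations or polynomial-time computations on numbers. The latter are definable in fixed-point logic (Vardi 1982; Immerman 1986). The rounds form an inflationary fixed point with $j$ as an additional argument. So FPR defines an ordered copy of the input, on which every PTIME query is definable. Conversely, all FPR queries are in PTIME. ∎

## 6 Computational Complexity

Although the answer set of a clocked program has few atoms, its values can be very large. We therefore represent them by circuits and use the following problem:

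- ACIT: Given a division-free arithmetic circuit with constants $0,\pm1$ and a characteristic $p$, which is zero or a prime in unary, does the circuit compute the zero polynomial in characteristic $p$?

ACIT is in coRP (Schwartz 1980; Ibarra and Moran 1983). Hence $\mathrm{PTIME}\subseteq\mathrm P^{\mathrm{ACIT}}\subseteq\mathrm{BPP}$.

**Theorem 12 (Data Complexity).** *Every query defined by a clocked program is in $\mathrm P^{\mathrm{ACIT}}$.*

*Proof.* We compute the sets $\mathcal I_t$ from the proof of Proposition 3. For each characteristic we maintain one growing circuit with input variables $U$. A field element is represented by two gates, for its numerator and its denominator. Each field operation adds boundedly many gates, and inversion is preceded by a zero test.

Equality within a field is one ACIT query. An element computed in $\mathbb K_p$ belongs to another field only if it equals some $u\in U$. So we can also decide equality across fields and membership in the range of a variable. Thus we can match atoms, remove duplicates and check the bounds over $\mathbb N$.

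By safety, each step considers polynomially many rule instances, and each sum has polynomially many candidate terms. There are $N$ steps, so the circuits keep polynomial size. ∎

**Theorem 13 (Capturing).** *For every vocabulary and every $c\geq2$, clocked programs capture $\mathrm P^{\mathrm{ACIT}}$ on $c$-bounded structures. In particular, they define every PTIME query on these structures.*

*Proof.* One direction is Theorem 12. For the other, compute the copy of Theorem 7 and simulate the oracle machine on the numerals.

Consider an oracle call in characteristic $p$ for a circuit with $s$ gates and variables $x_1,x_2,\dots$. Its degree is at most $2^s$. Evaluate it gate by gate in $\mathbb K_p$ at $x_i=\tau^{2^{(s+1)i}}$, where $\tau=\sum_{u\in U}u$ and the powers are obtained by repeated squaring. Distinct monomials become distinct powers of the transcendental element $\tau$. The result is therefore zero iff the circuit computes the zero polynomial. ∎

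## 7 Related Work & Conclusion

We compare our results with the closest earlier work and record the origins of the techniques.

- **ASP(𝒜𝒞).** Non-disjoint sorts, value invention and safety are due to Eiter and Kiesel (2020). Their encoding of provenance follows Green et al. (2007), where indeterminates annotate facts. We use the constants themselves as indeterminates and test the resulting values for equality. Our stamps follow XY-stratification (Zaniolo et al. 1993), and the explicit polynomial bound follows CPT.
- **Weighted and randomised logics.** Metafinite logics (Grädel and Gurevich 1998) and IFP(SUM) (Grohe et al. 2026) combine recursion with arithmetic but keep elements and weights apart. The randomised logic of Eickmeyer and Grohe (2011) captures BPP, subject to a semantic condition on acceptance probabilities. Clocked programs need no such condition.
- **Definable canonisation.** The greedy scheme of Step 1 is classical (cf. Babai and Luks 1983). Abu Zaid et al. (2014) implement it in CPT for abelian colour groups, representing the admissible orderings by linear equations. Lichter and Schweitzer (2021) treat bounded dihedral colours, under an arity restriction. We store only projections of bounded arity and recover larger ones by averaging, which works for all groups.
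- **Limits of choiceless logics.** Recent preprints separate PTIME from CPT with counting (OpenAI 2026) and from its extension by rank and witnessed symmetric choice (arXiv:2612.21673). Our proofs use neither result. We do not settle whether clocked programs define the queries of the second preprint.
- **Algebraic techniques.** Luks (1986) and Arvind et al. (2005) use linear algebra over small primes in parallel algorithms for bounded colour classes, where the input encoding supplies an order. Mulmuley (1987) computes ranks with the help of an indeterminate. The low degree of products in $p$-groups is known from programs over groups (Barrington et al. 1990). Step 2 combines the averaging behind the group-theoretic transfer with elements of trace one, as in the additive form of Hilbert's Theorem 90. The commutator argument for Lemma 10 is familiar from the study of critical relations (Kearnes and Szendrei 2012).

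**Summary & Outlook.** Calculating with constants gives a deterministic fragment of ASP(𝒜𝒞) the power of both CPT and rank logic, without primitives for sets, matrices or groups. It also leads to canonisation for ordered colour classes of any fixed size, and to a capturing theorem for rank logic.

We do not know whether clocked programs define all PTIME queries on arbitrary structures. Graphs of bounded degree are a natural next case; there the groups have unbounded orbits, so Lemma 9 does not apply. The arities in our construction also grow quickly with $c$, and better bounds would be needed for an implementation.

## Appendix A Proofs of the Degree Bounds

*Proof of Lemma 9.* Add the actions of $P$ on the sets $X_l$ to the list of homomorphisms $\pi_i$. All images then have order at most $b!$.

Let $h=\lfloor\log_2b\rfloor$. The stabiliser of $x^0_l$ has index at most $b$ in the $p$-group $P$. So there is a chain

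$$P=Q_{l,0}\geq Q_{l,1}\geq\dots\geq Q_{l,h}=\mathrm{Stab}(x^0_l)$$

in which each group is normal of index 1 or $p$ in its predecessor. For $x\in x^0P$, fix $a_l\in P$, depending only on $x_l$, with $x_la_l=x^0_l$. We need an element of the non-empty set $\bigcap_la_lQ_{l,h}$.

Starting from $\sigma_0=1$, we construct elements $\sigma_s=\sigma_s(x)\in\bigcap_la_lQ_{l,s}$. Let $\delta_s$ bound the degrees of all $\pi_i(\sigma_s)$ as functions of $x$, so that $\delta_0=0$.

Given $\sigma_s$, choose homomorphisms $\chi_l:Q_{l,s}\to\mathbb F_p$ with kernel $Q_{l,s+1}$. On $Q=\bigcap_lQ_{l,s}$ they combine to a homomorphism $\chi:Q\to\mathbb F_p^m$. Put

$$v_l=\chi_l(\sigma_s^{-1}a_l).$$

The kernel of the action on $X_l$ lies in $Q_{l,s+1}$. So $v_l$ depends only on $x_l$ and on the action of $\sigma_s$ on $X_l$, and $x\mapsto v$ has degree at most $\delta_s+1$. If $g\in\bigcap_la_lQ_{l,h}$, then $\sigma_s^{-1}g\in Q$ and $\chi(\sigma_s^{-1}g)=v$. Hence $v\in\chi(Q)$.

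Independently of $x$, choose $g_1,\dots,g_q\in Q$ whose images form a basis of $\chi(Q)$ in reduced echelon form, with pivot positions $l_1,\dots,l_q$. Reading exponents in $\{0,\dots,p-1\}$, put

$$\theta=g_1^{v_{l_1}}\cdots g_q^{v_{l_q}},\qquad\sigma_{s+1}=\sigma_s\theta .$$

Then $\chi(\theta)=v$, so $\sigma_{s+1}\in a_lQ_{l,s+1}$ for every $l$.

In the group algebra $\mathbb F_p[\pi_i(P)]$, expand

$$\pi_i(\theta)=\prod_{j=1}^q\Big(1+\big(\pi_i(g_j)^{v_{l_j}}-1\big)\Big).$$

By (G1), only terms with fewer than $b!$ of the inner brackets survive. The coefficient of a group element $a$ on the left is $[\pi_i(\theta)=a]$, so this indicator has degree below $b!$ in $v$. We may thus take $\delta_{s+1}=\delta_s+b!\,(\delta_s+1)$. Finally, put $\sigma=\sigma_h$ and $d_1=\delta_h$.

The groups $Q_{l,s}$ are preimages of subgroups of bounded groups. Intersecting them one at a time, we obtain generators of $Q$ by (G4), and then the $g_j$ by linear algebra. There are boundedly many stages and all polynomials have bounded degree, so they can be expanded in polynomial time. ∎

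For Lemma 10 we need an auxiliary result.

**Lemma I (Homomorphisms).** *For every $b$ there is $d$ such that, whenever $\Gamma\leq G_1\times\dots\times G_n$ with all $|G_i|\leq b$, every homomorphism $\varphi:\Gamma\to\mathbb F_p$ has degree at most $d$.*

*Proof.* We may assume $\varphi\neq0$, so $p\leq b$. Call a group *semisimple* if it is a non-trivial direct product of non-abelian simple groups.

We first show that $\Gamma$ has a series of normal subgroups whose factors are solvable or semisimple, with at most $\log_2b$ semisimple ones. Replace each $G_i$ by the projection of $\Gamma$. Take chief series $(G_i^s)_s$, padded to a common length of at most $\log_2b$, and consider the normal subgroups $\Gamma\cap\prod_iG_i^s$. Each factor of this series embeds into $\prod_iG_i^s/G_i^{s+1}$. By normality, each of its projections is trivial or onto. The factor is thus a subdirect product of simple groups, and hence a direct product of simple groups. Inserting its centre into the series gives the claim.

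We now bound the degree in terms of $b$ and $\ell$, by induction on $\ell$, for all subgroups of $\prod_iG_i$ that have such a series with at most $\ell$ semisimple factors.

*Base case.* If $\Gamma$ is solvable, write $\Gamma=PH$ as in (G2). For $\gamma=uh$ with $u\in P$ and $h\in H$, we have $\varphi(\gamma)=\varphi(u)$. The projections $P_i$ and $H_i$ have coprime orders, so $\gamma_i=u_ih_i$ determines $u_i$. Thus $\gamma\mapsto u$ has degree at most 1.

Apply Lemma 9 to $P$ acting on the sets $P_i$ by right multiplication, with $x^0=(1,\dots,1)$ and $\pi_1=\varphi|_P$. Necessarily $\sigma(u)=u^{-1}$, so $\varphi(u)=-\varphi(\sigma(u))$ has degree at most $d_1$.

*Induction step.* Let $N/R=L_1\times\dots\times L_q$ be the lowest semisimple factor, where the $L_j$ are simple and $R$ is solvable. Choose Sylow 2-subgroups $Q_j\leq L_j$, and put $Q=\prod_jQ_j$. Let $\Delta$ be the group of those elements of $\Gamma$ that normalise $Q$. Following the Frattini argument, we construct a map $\Gamma\to\Delta$ of low degree that preserves $\varphi$.

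Let $\tilde L_j$ be the last term of the derived series of the preimage of $L_j$ in $N$. It is perfect, so $\varphi$ vanishes on it, and it maps onto $L_j$. For $\gamma\in\Gamma$, the group $\gamma Q\gamma^{-1}$ is the product of the Sylow subgroups $Q_j^\gamma=\gamma Q\gamma^{-1}\cap L_j$. Choose $\nu_j(\gamma)\in\tilde L_j$, depending only on $Q_j^\gamma$, that conjugates $Q_j^\gamma$ to $Q_j$. Then

$$\kappa(\gamma)=\nu_1(\gamma)\cdots\nu_q(\gamma)\,\gamma$$

lies in $\Delta$ and satisfies $\varphi(\kappa(\gamma))=\varphi(\gamma)$. Two observations bound the degree of $\kappa$.

- *Each $\nu_j(\gamma)$ depends on one coordinate of $\gamma$.* The product $F$ of the conjugates of $L_j$ is a minimal normal subgroup of $\Gamma/R$. Let $J_i$ be the kernel of the $i$-th projection of $\Gamma$. Each commutator subgroup $[J_i,F]$ is trivial or equal to $F$. If all were equal to $F$, then $F=[J_1,[J_2,\dots,[J_n,F]\dots]]$ would lie in the image of $\bigcap_iJ_i=1$. So some $J_i$ centralises $F$. Then $\gamma_i$ determines the action of $\gamma$ on $F$, and hence $Q_j^\gamma$.
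- *For each $i$, at most $\log_2b$ of the groups $\tilde L_j$ project non-trivially to $G_i$.* The quotient $N_i/R_i$ of the projections is an image of $\prod_jL_j$ of order at most $b$. All but at most $\log_2b$ of the $L_j$ vanish in it. If $L_j$ vanishes, the projection of $\tilde L_j$ is a perfect subgroup of the solvable group $R_i$, and is trivial.

Hence $\kappa$ has degree at most $1+\log_2b$.

The group $(\Delta\cap N)/R$ has the normal Sylow 2-subgroup $Q$, so $\Delta\cap N$ is solvable by (G3). The construction of $\kappa$ shows that $\Gamma=N\Delta$, so $\Delta/(\Delta\cap N)\cong\Gamma/N$. Thus $\Delta$ has a series with at most $\ell-1$ semisimple factors. By the induction hypothesis $\varphi|_\Delta$ has bounded degree, and so does $\varphi=\varphi|_\Delta\circ\kappa$. ∎

*Proof of Lemma 10.* Choose a minimal set $S$ with $g_S\notin\Gamma_S$. If $|S|\leq2$, take $f(x)=[x_S\in g_S\Gamma_S]$ and any prime dividing $|G|$.

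Otherwise, discard the coordinates outside $S$ and number the remaining ones $1,2,3,\dots$. By minimality, we can change $g$ within $g\Gamma$ such that $g=(a,1,\dots,1)$. We identify $G_1$ with $G_1\times1\times\dots\times1$, and write $\Gamma_1$ for the first projection of $\Gamma$.

Let $L=\Gamma\cap G_1$, so that $a\notin L$. For $j=2,3$, let $L_j$ be the first projection of the group of those elements of $\Gamma$ that are trivial outside $\{1,j\}$. The groups $L,L_2,L_3$ are normal in $\Gamma_1$, and $L\leq L_2\cap L_3$. Minimality, applied to $S\setminus\{j\}$, gives $a\in L_j$. A commutator of elements supported in $\{1,2\}$ and in $\{1,3\}$ is supported in $\{1\}$, so $[L_2,L_3]\leq L$.

Let $M$ be the normal closure of $L\cup\{a\}$ in $\Gamma_1$. Since $M\leq L_2\cap L_3$, the group $M/L$ is abelian, and it is non-trivial. Choose $M_0$ maximal among the normal subgroups of $\Gamma_1$ with $L\leq M_0<M$. Then $M/M_0$ is an abelian chief factor, hence a vector space over $\mathbb F_p$ for a prime $p$ dividing $|G|$. The image $\bar a$ of $a$ is non-zero, as otherwise $M\leq M_0$. Choose a linear form $\lambda$ with $\lambda(\bar a)=1$.

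As $\Gamma$ normalises $M$, the set $\Gamma'=M\Gamma$ is a group. Define

$$z:\Gamma'\to M/M_0,\qquad z(u\gamma)=\bar u\quad(u\in M,\ \gamma\in\Gamma).$$

This is well defined because $M\cap\Gamma=L\leq M_0$. Since $M$ acts trivially on $M/M_0$, we have

$$z(xy)=z(x)+x_1\cdot z(y),\tag{5}$$

where $x_1$ acts by conjugation. The function $f=\lambda\circ z$ is 0 on $\Gamma$ and 1 on $g\Gamma$. It remains to bound its degree.

By (5), $f$ is a homomorphism on $\Gamma''=\{x\in\Gamma'\mid x_1=1\}$. There it has degree at most $d$, by Lemma I. For each $u\in\Gamma_1$, fix $\gamma(u)\in\Gamma$ with first coordinate $u$. For $x\in\Gamma'$ we have $x\,\gamma(x_1)^{-1}\in\Gamma''$. As $z$ vanishes on $\Gamma$, (5) gives

$$f(x)=f\big(x\,\gamma(x_1)^{-1}\big).$$

Any $d$ coordinates of the argument on the right depend on at most $d+1$ coordinates of $x$. So $f$ has degree at most $d_0=d+1$ on $\Gamma'$, and a representing polynomial extends it to $G$. ∎
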